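\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\title{The Optimal Deterministic Ratio for C-Benevolent\\ Throughput with Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In real-time throughput maximization, jobs with deadlines arrive over time, and a single machine must complete as much weight as it can. We consider the model in which an interrupted job may be restarted from its beginning. When the weight is a C-Benevolent (convex and increasing) or D-Benevolent (non-increasing) function of the processing time, Borodin, He and Mottu gave a deterministic $1/5$-competitive algorithm, and they asked for the optimal ratio in the C-Benevolent case. We show that the answer is $1/4$. One deterministic algorithm attains this ratio for every C-Benevolent function and arbitrary slack, which matches Woeginger's bound for jobs with no slack. A second algorithm is $1/4$-competitive for every D-Benevolent function and arbitrary slack, and no deterministic algorithm does better for the function $2^{-p}$. Finally, if every job is announced at least one processing time before its release, the ratio $1/4$ for C-Benevolent weights can be attained without preemption.
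\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the weighted throughput problem is a finite set of jobs. A job $J$ has a release time $r_J\ge0$, a processing time (or length) $p_J>0$, a deadline $d_J\ge r_J+p_J$ and a weight $w_J>0$. Its \emph{latest start time} is $\ell_J=d_J-p_J$. The job may be started at any time $t\in[r_J,\ell_J]$, and it then needs the machine during $[t,t+p_J)$. There is one machine, and the goal is to maximize the total weight of the completed jobs. The difference $\ell_J-r_J$ is the \emph{slack} of $J$. If all slacks are zero, the problem is called \emph{interval selection}.

In the \emph{real-time model}, a job and all of its parameters are revealed at its release time. We allow \emph{preemption with restarting}: the algorithm may interrupt a job, losing the work done on it, and may start it again up to its latest start time. An algorithm is $\rho$-competitive if $\ALG\ge\rho\cdot\OPT$ on every instance, where $\ALG$ is the weight it completes and $\OPT$ is the weight of an optimal offline schedule. An offline schedule gains nothing from restarts, so we take it to be non-preemptive.

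No positive ratio is possible for arbitrary weights, even for intervals. Woeginger~\cite{Woeginger94} therefore studied weights $w_J=f(p_J)$, where $f(0)=0$ and $f(p)>0$ for $p>0$. Such a function is \emph{C-Benevolent} if it is convex and strictly increasing, and \emph{D-Benevolent} if it is non-increasing on $(0,\infty)$. He obtained the ratio $\frac14$ for interval selection in both classes. Borodin, He and Mottu~\cite{BHM26} allowed arbitrary slack and obtained $\frac15$. We show that this loss can be avoided. Our results are as follows.

\begin{itemize}
\item For C-Benevolent weights and arbitrary slack, there is a deterministic $\frac14$-competitive algorithm with restarting (Theorem~\ref{thm:C}). It does not need to know $f$. By Woeginger's impossibility result, it is optimal among deterministic algorithms for every C-Benevolent function. This answers a question of~\cite{BHM26}.

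\item For D-Benevolent weights and arbitrary slack, there is also a deterministic $\frac14$-competitive algorithm with restarting (Theorem~\ref{thm:D}). Zhou and Li~\cite{ZL26} obtained this ratio when latest start times are ordered like release times, and we remove that assumption. The ratio is optimal for $f(p)=2^{-p}$ (Theorem~\ref{thm:negative}), although not for every function in the class.

\item For C-Benevolent weights, the ratio $\frac14$ is attainable without preemption if every job $J$ is announced by time $r_J-p_J$ (Corollary~\ref{cor:notice}).
\end{itemize}

\section{Related Work}\label{sec:related}

Following~\cite{BHM26}, we write competitive ratios as numbers in $[0,1]$. Several of the papers below use the reciprocal.

\textbf{Interval Selection}

Woeginger's algorithm~\cite{Woeginger94} abandons the running interval for one of more than twice the weight, or for one that ends earlier and is no lighter. It is $\frac14$-competitive for C-Benevolent weights, for D-Benevolent weights, and for equal lengths with arbitrary weights. He also proved that $\frac14$ is optimal for equal lengths, and the following result.

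\medskip
\begin{theorem}[Woeginger~\cite{Woeginger94}]\label{thm:woeginger}
For every C-Benevolent function $f$ and every $\rho>\frac14$, no deterministic real-time algorithm that may interrupt jobs is $\rho$-competitive on the zero-slack instances with weights $w_J=f(p_J)$.
\end{theorem}

Fung, Poon and Zheng~\cite{FPZ14} reached the ratio $\frac12$ for all three classes of intervals with one random bit. Their C-Benevolent analysis merges offline intervals and shifts length from one interval to the next. Lemma~\ref{lem:step} below is a form of that exchange argument.

\textbf{Throughput Maximization}

The closest work is that of Borodin, He and Mottu~\cite{BHM26}. Their algorithm $2$-\textsc{Persist} uses Woeginger's interruption rule and starts a heaviest available job after each completion. They prove that it is $\frac15$-competitive for the same three classes. Zhou and Li~\cite[Theorem~7]{ZL26} showed that this rule is $\frac14$-competitive if shorter jobs are never lighter and, in addition, $r_J<r_K$ implies $\ell_J\le\ell_K$. Their proof passes excess charge on to the job started after a completion, and ours do so too. They also showed that for every $\rho>\frac14$ some D-Benevolent function rules out the deterministic ratio $\rho$.

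More is known for particular weights. For proportional weights, $f(p)=p$, Baruah et al.~\cite{Baruah92} gave the $\frac14$-competitive threshold algorithm $\mathrm{TD}_1$ in the classical preemptive model. We therefore make no claim of novelty for linear $f$; the new content of Theorem~\ref{thm:C} is that it covers all convex $f$. For unit weights, the optimal deterministic ratio with restarting is $\frac12$, by Hoogeveen, Potts and Woeginger~\cite{HPW00}.

For equal lengths and arbitrary weights, Zheng et al.~\cite{Zheng06} obtained the ratio $1/4.56$, and Thang~\cite{Thang11} obtained $1/(2+\sqrt5)\approx1/4.24$. The idea of interrupting more readily when the running job can still be completed afterwards comes from the algorithm BAR of~\cite{Zheng06}. Both of our algorithms use it.

\section{C-Benevolent Throughput with Restarting}\label{sec:C}

It helps to see where $2$-\textsc{Persist} loses. Take $f(p)=p$, and let a chain of interruptions by jobs of roughly doubling length end with a job $J$ of length $1$. Give $J$ a large slack and all other jobs none. The chain can last almost $2$ time units, which an offline schedule fills with tiny jobs. That schedule then runs a job of length $2$ released just before the algorithm completes $J$, and finally runs $J$ itself. It earns almost $5$, while the algorithm earns $1$. The algorithm should have set $J$ aside, run the heavier job, and returned to $J$. We call this a \emph{detour}. The main difficulty is to decide when a detour should itself be abandoned.

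A job is \emph{pending} at time $t$ if $r_J\le t\le\ell_J$ and the algorithm has not completed it at or before $t$. A \emph{run} is one attempt to execute a job. A run of $J$ begun at time $s$ has \emph{planned end} $e=s+p_J$. It either completes at $e$ or is interrupted at a time in $[s,e)$. For jobs $J,Y$ with $p_Y>p_J$, let
\[
\lambda(J,Y)=\frac{w_Y-w_J}{p_Y-p_J}.
\]
Algorithm~\ref{alg:detour} has two kinds of runs, \emph{main runs} and \emph{detours}. During a detour, one other job is \emph{parked}.

\begin{algorithm}[H]
\caption{\textsc{Detour}}\label{alg:detour}
\begin{algorithmic}[1]
\Statex \textbf{At time $t$ in a main run of $J$ with planned end $e>t$:}
\If{some pending $K$ has $w_K>2w_J$}
  \State interrupt $J$ and begin a main run of $K$ \Comment{(R1)}
\ElsIf{some pending $K$ has $w_K>w_J$ and $t+p_K\le\ell_J$, and no pending $H$ has both $w_H>w_J$ and $\ell_H\ge e$}
  \State interrupt $J$, park it, and begin a detour running $K$ \Comment{(R2)}
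\EndIf
\Statex \textbf{At time $t$ in a detour running $K$, with $J$ parked:}
\If{some pending $Y$ has $w_Y>2w_J+w_K$ and $w_Y+(\ell_J-t)\,\lambda(J,Y)>4w_J$}
  \State interrupt $K$, unpark $J$, and begin a main run of $Y$ \Comment{(R3)}
\EndIf
\Statex \textbf{When a detour completes:}
\State unpark the parked job and begin a main run of it
\Statex \textbf{At any other time when the machine is free and some job is pending:}
\State begin a main run of a heaviest pending job
\end{algorithmic}
\end{algorithm}

At any one time, the algorithm first records a completion and all releases. It then applies its rules, breaking ties arbitrarily, until none applies. A run may thus have duration zero. Every interruption increases the weight of the running job, so there are finitely many runs. Within a run, a rule that does not apply can become applicable only through a release. It is therefore enough to test the rules at release times and at the beginning of each run. By (R2), the parked job is still pending when its detour completes.

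We now set up the accounting, which will be used again in Section~\ref{sec:D}. Fix an optimal schedule, also denoted $\OPT$, and let $\sigma_G$ be the time at which it starts its job $G$. Call $G$ \emph{live} if it is pending for the algorithm at time $\sigma_G$. A job $G$ of $\OPT$ is \emph{counted at time $t$} if $\sigma_G<t$ or if the algorithm has completed $G$ at or before $t$. Define the \emph{deficit}
\[
\Delta(t)=(\text{weight counted at time }t)-4\cdot(\text{weight the algorithm has completed at or before }t),
\]
and let
\[
u(t)=\max\bigl(\{t\}\cup\{\sigma_G+p_G: G\text{ is live and }\sigma_G<t\}\bigr).
\]
No job of $\OPT$ starts in $[t,u(t))$.

Consider a run of a job $J$ that begins at $s$, has planned end $e$, and actually ends at $t$. Its \emph{live jobs} are the live jobs $G$ with $\sigma_G\in[s,t)$. Its \emph{credit} is
\[
c=\begin{cases}
0&\text{if the run is interrupted,}\\
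3w_J&\text{if it completes and $\OPT$ starts $J$ at a time $\sigma_J\ge e$,}\\
4w_J&\text{otherwise.}
\end{cases}
\]

\begin{observation}\label{obs:account}
For such a run, let $W$ be the total weight of its live jobs.
\begin{enumerate}
\item[(a)] $\Delta(t)=\Delta(s)+W-c$.
\item[(b)] If $u(s)\ge e$, then $W=0$ and $u(t)=u(s)$.
\item[(c)] If $G$ is a live job of the run, then at time $\sigma_G$ the job $G$ is pending and no interruption rule applies to the run.
\end{enumerate}
Moreover, $\Delta(0)=0$, the deficit does not change across an idle period, and its final value is $\OPT-4\ALG$.
\end{observation}

\begin{proof}
The only possible completion in $(s,t]$ is that of $J$ at $t=e$. So the jobs counted at $t$ but not at $s$ are the live jobs of the run, together with $J$ if the run completes and $\sigma_J\ge e$. This gives (a). Part (b) holds because no job of $\OPT$ starts in $[s,u(s))$. Part (c) holds because the run continues beyond $\sigma_G$. While the algorithm is idle no job is pending, so no live job starts. Finally, every job of $\OPT$ is eventually counted.
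\end{proof}

For the rest of this section, $f$ is C-Benevolent. Extend it by $f(x)=0$ for $x<0$. It is then convex and non-decreasing on the real line, so
\begin{equation}\label{eq:convex}
f(x+h)-f(x)\le f(y+h)-f(y)\qquad\text{for }x\le y\text{ and }h\ge0.
\end{equation}
In particular, $f(a)+f(b)\le f(a+b)$ for $a,b\ge0$, and
\begin{equation}\label{eq:exchange}
f(a)+f(b)\le f(m)+f(a+b-m)\qquad\text{for }a,b\le m.
\end{equation}
Convexity also implies that $\lambda(J,Y)$ is non-decreasing in $p_Y$, that $\lambda(J,Y)\ge w_J/p_J$, and that
\begin{equation}\label{eq:chord}
f(x)\le w_J+(x-p_J)\,\lambda(J,Y)=w_Y-(p_Y-x)\,\lambda(J,Y)\qquad\text{for }p_J\le x\le p_Y.
\end{equation}

Our potential adds to the deficit the most weight that $\OPT$ could fit between $u(t)$ and a horizon $z$:
\[
\Phi_t(z)=\Delta(t)+f\bigl(z-u(t)\bigr).
\]
It is non-decreasing in $z$, and $\Phi_t(t)=\Delta(t)$.

Whenever a run is under discussion, $s,e,t,c$ have the meanings above. We write $G$ for the last live job of the run, $\sigma=\sigma_G$ and $g=w_G$. If the run has no live job, then $g=0$.

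\medskip
\begin{lemma}\label{lem:step}
For every run and every $q\ge0$,
\[
\Phi_t(t+q)\le\Phi_s(e)+\max\{g,f(q)\}-c.
\]
\end{lemma}

\begin{proof}
By Observation~\ref{obs:account}(a), and since $t\le e$, it suffices to prove
\[
W+f\bigl(t+q-u(t)\bigr)\le f\bigl(t-u(s)\bigr)+\max\{g,f(q)\}.
\]
If the run has no live job, this follows from $u(t)\ge t$. Otherwise, $\OPT$ executes the other live jobs of the run disjointly within $[u(s),\sigma)$, so $W\le f(\sigma-u(s))+f(p_G)$.

Put $b=\max\{0,t+q-u(t)\}$ and $m=\max\{p_G,q\}$. Both $p_G$ and $b$ are at most $m$. Also $p_G+b-m\le t-\sigma$: this is clear if $b=0$, and otherwise it follows from $u(t)\ge\sigma+p_G$. By~\eqref{eq:exchange}, $f(p_G)+f(b)\le f(m)+f(t-\sigma)$. Hence
\[
W+f(b)\le f\bigl(\sigma-u(s)\bigr)+f(t-\sigma)+f(m)\le f\bigl(t-u(s)\bigr)+f(m).\qedhere
\]
\end{proof}

We can now state the invariant. Each kind of run has an ordinary case, and an exceptional case in which $\OPT$ is occupied by one earlier job throughout the run.

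\medskip
\begin{definition}
A main run of $J$ is \emph{good} if one of the following holds.
\begin{enumerate}
\item[(M1)] $\Phi_s(e)\le2w_J$.
\item[(M2)] $u(s)\ge e>\ell_J$, $\Delta(s)\le3w_J$, and $\Phi_s(e+q)\le2f(q)$ whenever $f(q)\ge2w_J$.
\end{enumerate}
A detour running $K$, with $J$ parked, is \emph{good} if $\ell_K<e\le\ell_J$ and one of the following holds.
\begin{enumerate}
\item[(T1)] $\Phi_s(e)\le2w_J+w_K$.
\item[(T2)] $u(s)>\ell_J$ and $\Delta(s)\le4w_J$.
\end{enumerate}
\end{definition}

Since $u(s)\ge s$, any main run that begins with $\Delta(s)\le0$ satisfies (M1).

\medskip
\begin{lemma}\label{lem:main}
Suppose that a good main run ends at time $t$. If the next run begins at $t$, then that run is good. Otherwise $\Delta(t)\le0$.
\end{lemma}

\begin{proof}
Let $J$ be the running job and put $w=w_J$.

Suppose first that (M2) holds. By Observation~\ref{obs:account}, $u(t)=u(s)$ and $\Delta(t)=\Delta(s)-c$. Rule (R2) cannot apply, since a heavier job $K$ is longer and so has $t+p_K>e>\ell_J$. If (R1) starts $K$, then
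\[
\Phi_t(t+p_K)=\Phi_s(t+p_K)\le\Phi_s(e+p_K)\le2w_K,
\]
and the new run satisfies (M1). If the run completes, then $c\ge3w$ and so $\Delta(t)\le0$, which suffices.

Now suppose that (M1) holds. By Observation~\ref{obs:account}(c) and rule (R1), we have $g\le2w$.

\textbf{Case 1: (R1) starts a job $K$.} Then $g\le2w<w_K$. Lemma~\ref{lem:step} gives $\Phi_t(t+p_K)\le2w+w_K<2w_K$, so the new run satisfies (M1).

\textbf{Case 2: (R2) starts a job $K$.} The rule ensures that $\ell_K<e<t+p_K\le\ell_J$. If $g\le w_K$, then Lemma~\ref{lem:step} gives $\Phi_t(t+p_K)\le2w+w_K$, which is (T1).

Suppose instead that $g>w_K$. No job $H$ with $w_H>w$ and $\ell_H\ge e$ was pending at $\sigma$, because it would still be pending at $t$ and would block (R2). Yet (R2) did not apply to $G$ at time $\sigma$. Therefore $\sigma+p_G>\ell_J$, and so $u(t)>\ell_J$. Lemma~\ref{lem:step} with $q=0$ gives $\Delta(t)\le2w+g\le4w$. Thus (T2) holds.

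\textbf{Case 3: the run completes.} Let $q$ and $b=f(q)$ be the length and weight of a heaviest job pending at $e$, with $q=b=0$ if there is none. We claim that
\begin{equation}\label{eq:claim}
2w+\max\{g,b\}-c\le b.
\end{equation}
If $c=4w$, this follows from $g\le2w$. It is also immediate if $c=3w$ and $g\le w$. In the remaining case, $g>w$ and $\OPT$ starts $J$ after $G$, so $\sigma+p_G\le\sigma_J\le\ell_J$. As (R2) did not apply to $G$ at time $\sigma$, some job $H$ pending at $\sigma$ has $w_H>w$ and $\ell_H\ge e$. This job is still pending at $e$. Hence $b>w$ and $g\le2w<w+b$, which proves~\eqref{eq:claim}.

Lemma~\ref{lem:step} now gives $\Phi_e(e+q)\le b$. If a job is pending at $e$, the next run satisfies (M1). If none is, then $\Delta(e)=\Phi_e(e)\le0$.
\end{proof}

\begin{lemma}\label{lem:detour}
The main run that follows a good detour is good.
\end{lemma}

\begin{proof}
Let the detour run $K$ with $J$ parked. Put $w=w_J$ and $x=w_K$, so that $x>w$. If the detour completes, its credit is $c=4x$, because $\ell_K<e$.

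\textbf{Case 1: (T2) holds.} Here $u(s)>\ell_J\ge e$, so $u(t)=u(s)$ and $\Delta(t)\le4w-c$. If the detour completes, then $\Delta(t)<0$ and the next run satisfies (M1).

Otherwise (R3) starts a job $Y$, and $w_Y>3w$. With $\eta=\ell_J-t>0$, we have
\[
\Phi_t(t+p_Y)\le4w+f(p_Y-\eta).
\]
If $p_Y-\eta<p_J$, the right side is at most $5w<2w_Y$. If $p_Y-\eta\ge p_J$, then by~\eqref{eq:chord} it is at most $4w+w_Y-\eta\lambda(J,Y)$, which is less than $2w_Y$ by the second condition of (R3). In both cases (M1) holds.

\textbf{Case 2: (T1) holds and (R3) starts a job $Y$.} We claim that $g\le w_Y$. If $g>w_Y$, then $\lambda(J,G)\ge\lambda(J,Y)>0$ and $\ell_J-\sigma>\ell_J-t>0$. So $G$ met both conditions of (R3) at time $\sigma$, contrary to Observation~\ref{obs:account}(c). Lemma~\ref{lem:step} therefore gives $\Phi_t(t+p_Y)\le2w+x+w_Y<2w_Y$, which is (M1).

\textbf{Case 3: (T1) holds, the detour completes, and $g\le2w+x$.} The next run is of $J$. By Lemma~\ref{lem:step},
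\[
\Phi_e(e+p_J)\le(2w+x)+(2w+x)-4x<2w,
\]
so it satisfies (M1).

\textbf{Case 4: (T1) holds, the detour completes, and $g>2w+x$.} The next run is of $J$, begins at $e$, and has planned end $e'=e+p_J$. We verify (M2) for it.

Put $\eta=\ell_J-\sigma\ge e-\sigma>0$ and $\lambda=\lambda(J,G)$. At time $\sigma$ the job $G$ met the first condition of (R3), so it failed the second:
\begin{equation}\label{eq:rejected}
g+\eta\lambda\le4w.
\end{equation}
Since $g>3w$, this gives $\eta\lambda<w$. From $\lambda\ge w/p_J$ we get $\eta<p_J$, and hence
\[
\ell_J=\sigma+\eta<e+p_J=e'.
\]
From $\lambda\cdot(p_G-p_J)=g-w>w>\eta\lambda$ we get $p_J+\eta<p_G$, and hence
\[
u(e)\ge\sigma+p_G>\sigma+\eta+p_J\ge e'.
\]
Lemma~\ref{lem:step} with $q=0$, followed by~\eqref{eq:rejected}, gives
\[
\Delta(e)\le2w+x+g-4x\le g-w\le3w.
\]
For the last condition, let $f(q)\ge2w$. The bounds $u(e)\ge\sigma+p_G$ and $e'\le\sigma+\eta+p_J$ give
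\[
f\bigl(e'+q-u(e)\bigr)\le f(p_J+\eta+q-p_G)\le f(p_J+\eta)+\max\{0,f(q)-g\}.
\]
The second inequality is monotonicity if $q\le p_G$. If $q>p_G$, it is~\eqref{eq:convex} for the points $p_J+\eta<p_G$ and the increment $q-p_G$. Now $f(p_J+\eta)\le w+\eta\lambda$ by~\eqref{eq:chord}, and $\max\{0,f(q)-g\}\le f(q)-2w$. Using~\eqref{eq:rejected} once more,
\[
\Phi_e(e'+q)\le(g-w)+(w+\eta\lambda)+f(q)-2w\le2w+f(q)\le2f(q).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:C}
For every C-Benevolent function and arbitrary slack, \textsc{Detour} is $\frac14$-competitive for real-time throughput maximization with restarting on one machine. There is no C-Benevolent function for which a deterministic algorithm has a larger ratio.
\end{theorem}

\begin{proof}
We show by induction over the runs that every run is good and that $\Delta\le0$ whenever the algorithm becomes idle. The first run, and every run that follows an idle period, is a main run. By Observation~\ref{obs:account} and the induction hypothesis, it begins with $\Delta\le0$, so it satisfies (M1). Lemmas~\ref{lem:main} and~\ref{lem:detour} cover all other transitions. After its last run the algorithm stays idle, so $\OPT-4\ALG\le0$. The second statement follows from Theorem~\ref{thm:woeginger}.
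\end{proof}

\begin{remark}
The two conditions of (R3) have different purposes. The first pays for the interruption under (T1). Under (T2), however, $\OPT$ is running a long job that covers the entire detour, and the deficit may be as large as $4w_J$. The second condition makes the interruption affordable in this situation as well (Case~1). If that condition rejects a job which $\OPT$ then runs, the job keeps $\OPT$ busy throughout the next run of $J$ (Case~4).
\end{remark}

\section{D-Benevolent Throughput with Restarting}\label{sec:D}

\subsection{A Positive Result for Arbitrary Slack}

We use only one property of D-Benevolent weights, the condition of~\cite{ZL26} that shorter jobs are no lighter:
\begin{equation}\label{eq:star}
p_K<p_J\quad\Longrightarrow\quad w_K\ge w_J.
\end{equation}
This also holds on the equal-length instances treated in~\cite{BHM26}.

Algorithm~\ref{alg:reserve} maintains a number $b\ge0$, the weight of a job held in reserve, and raises its interruption thresholds by $b$.

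\begin{algorithm}[H]
\caption{\textsc{Reserve}}\label{alg:reserve}
\begin{algorithmic}[1]
\Statex \textbf{At time $t$ in a run of $J$ with planned end $e>t$:}
\If{some pending $K$ has $t+p_K<e$}
  \State interrupt $J$, start $K$, and leave $b$ unchanged \Comment{(S1)}
\ElsIf{some pending $K$ has $w_K>2w_J+b$}
  \State interrupt $J$, start $K$, and set $b\gets0$ \Comment{(S2)}
\ElsIf{some pending $K$ has $w_K>w_J+b$ and $t+p_K\le\ell_J$}
  \State interrupt $J$, start $K$, and set $b\gets w_J$ \Comment{(S3)}
\EndIf
\Statex \textbf{When the machine is free and some job is pending:}
\State start a heaviest pending job and set $b\gets0$
\end{algorithmic}
\end{algorithm}

Simultaneous events are treated as in Section~\ref{sec:C}. By~\eqref{eq:star}, each interruption either increases the weight of the running job, or keeps the weight and decreases the length. So there are finitely many runs. Observation~\ref{obs:account} uses no property of the weights, and it holds for this algorithm with the same proof.

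\medskip
\begin{observation}\label{obs:reserve}
If a run completes at time $e$ with $b>0$, then a job of weight $b$ is pending at $e$.
\end{observation}

\begin{proof}
The value $b$ was last set by (S3), which interrupted a job $R$ of weight $b$. Just afterwards, the running job was heavier than $R$ and had planned end at most $\ell_R$. Only (S1) has been applied since, and it preserves both facts. Thus $R$ has not been completed, and $e\le\ell_R$.
\end{proof}

In this section, a run of $J$ with reserve value $b$ is \emph{good} if one of the following holds.
\begin{enumerate}
\item[(A)] $\Delta(s)\le2w_J+b$.
\item[(B)] $u(s)\ge e$ and $\Delta(s)\le3w_J+b$.
\end{enumerate}

\medskip
\begin{lemma}\label{lem:D}
Assume~\eqref{eq:star}, and suppose that a good run of \textsc{Reserve} ends at time $t$. If the next run begins at $t$, then that run is good. Otherwise $\Delta(t)\le0$.
\end{lemma}

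\begin{proof}
Let $J$ be the running job and put $w=w_J$. Every live job $G$ of the run has $\sigma_G+p_G\ge e$, because (S1) did not apply at $\sigma_G$. So the run has at most one live job.

If (A) holds, let $h=g$. Otherwise (B) holds, the run has no live job, and we let $h=w$. In both cases, Observation~\ref{obs:account} gives
\begin{equation}\label{eq:Dstep}
\Delta(t)\le2w+b+h-c,
\end{equation}
and $h>0$ implies $u(t)\ge e$. If the run has no live job, then $h\le w$.

\textbf{Case 1: (S1) starts a job $K$.} Then $p_K<p_J$, so $w_K\ge w$. If $G$ exists, then $t+p_K<e\le\sigma+p_G$ and $\sigma<t$, so $p_K<p_G$ and $w_K\ge g$. Thus $h\le w_K$. If $h=0$, the new run satisfies (A) by~\eqref{eq:Dstep}. If $h>0$, then $u(t)\ge e>t+p_K$ and $\Delta(t)\le3w_K+b$, so it satisfies (B).

\textbf{Case 2: (S2) or (S3) starts a job $K$.} Then $w_K>w$. If $G$ exists and $g>w_K$, then $p_G\le p_K$ by~\eqref{eq:star}, so $G$ met the condition of the same rule at time $\sigma<t$. This contradicts Observation~\ref{obs:account}(c). Hence $h\le w_K$ and $\Delta(t)\le2w+b+w_K$. Under (S2) this is less than $2w_K$, and under (S3) it is less than $2w_K+w$. In each case the new run satisfies (A) with its new reserve value.

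\textbf{Case 3: the run completes.} By Observation~\ref{obs:account}(c) and rule (S2), $h\le2w+b$. If $c=4w$, then~\eqref{eq:Dstep} gives $\Delta(e)\le2b$.

Suppose that $c=3w$. If $G$ exists, then $\OPT$ starts $J$ after $G$, so $\sigma+p_G\le\sigma_J\le\ell_J$. As (S3) did not apply at $\sigma$, we get $g\le w+b$. So $h\le w+b$ whether or not $G$ exists, and again $\Delta(e)\le2b$.

By Observation~\ref{obs:reserve}, a job started at $e$ has weight at least $b$, so its run satisfies (A). If no job is pending at $e$, then $b=0$ and $\Delta(e)\le0$.
\end{proof}

\begin{theorem}\label{thm:D}
On one machine with restarting and arbitrary slack, \textsc{Reserve} is $\frac14$-competitive on all instances that satisfy~\eqref{eq:star}. In particular, it is $\frac14$-competitive for every D-Benevolent function.
\end{theorem}

\begin{proof}
A run that begins with $\Delta\le0$ satisfies (A). The deficit starts at zero and does not change across idle periods. By induction using Lemma~\ref{lem:D}, every run is good and $\Delta\le0$ whenever the algorithm becomes idle. Hence $\OPT-4\ALG\le0$.
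\end{proof}

\subsection{A Negative Result for One D-Benevolent Function}

The ratio $\frac14$ is not optimal for every D-Benevolent function, since unit weights admit $\frac12$~\cite{HPW00}. Zhou and Li~\cite{ZL26} showed that it cannot be improved for the class as a whole. For completeness we give a proof with one explicit function. The construction is Woeginger's equal-length adversary~\cite{Woeginger94} with perturbed lengths, as in~\cite{ZL26}.

\medskip
\begin{theorem}\label{thm:negative}
Let $f(p)=2^{-p}$ for $p>0$. No deterministic real-time algorithm with restarting has a competitive ratio greater than $\frac14$ for $f$, even when all slacks are zero.
\end{theorem}

\begin{proof}
Fix $1<\alpha<4$. We force $\OPT>\alpha\cdot\ALG$. Choose an integer $A>\alpha$ such that $\beta=\alpha/(1-\alpha/A)$ is less than $4$, and an integer $n\ge2$ with $\beta(\beta/4)^{n-1}<1$. Put $M=5^{n+1}A$ and $\gamma_i=(L/4)(2M+2)^{-i}$, where $L$ is so large that $L\ge2\log_2M$ and $\gamma_{n+1}\ge1$. We measure weights in units of $2^{-L}$. An interval of weight $j\in\{1,\dots,M\}$ then has length $L-\log_2j\ge L/2$.

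The adversary works in stages $0,\dots,n$. When stage $i$ begins, the algorithm has completed nothing and is running an interval of weight $a_i$ that ends at $e_i$. The current time is less than $e_i-\gamma_i$, and the adversary holds a schedule of weight $S_i$ that ends by $e_i-\gamma_i$. To begin, release an interval of weight $a_0=A$ and put $S_0=0$. If the algorithm does not start it, we are done.

In stage $i$, if $\max\{A,S_i\}>\alpha a_i$, the adversary stops and has won. Otherwise let $N=\lfloor\alpha a_i-S_i\rfloor+1$. Then $N\le5a_i$, so by induction $N\le5^{i+1}A\le M$. For $j=1,\dots,N$, release an interval $I_j$ of weight $j$ at time $e_i-\gamma_i+2j\gamma_{i+1}$. All of these begin in $(e_i-\gamma_i,e_i)$ and end after $e_i+L/4$.

Consider the algorithm just after the last release. If it is running none of the $I_j$, the adversary stops, and $\OPT\ge S_i+N>\alpha a_i\ge\alpha\cdot\ALG$. If it is running $I_j$, put $a_{i+1}=j$, and add $I_{j-1}$ to the adversary's schedule when $j>1$. The interval $I_{j-1}$ ends at least $2\gamma_{i+1}-1\ge\gamma_{i+1}$ before $I_j$ does. So the conditions for the next stage hold, with
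\[
S_{i+1}=S_i+a_{i+1}-1\le\alpha a_i.
\]

Suppose that the adversary stops in none of the stages $0,\dots,n$. For $1\le i\le n$ we have $a_i\ge A/\alpha$, so $S_i-S_{i-1}=a_i-1\ge(1-\alpha/A)a_i>0$. Hence $S_{i+1}\le\beta(S_i-S_{i-1})$. The ratios $\theta_i=S_{i+1}/S_i\ge1$ therefore satisfy $\theta_1\le\beta$ and
\[
\theta_i\le\beta\Bigl(1-\frac1{\theta_{i-1}}\Bigr)\le\frac\beta4\,\theta_{i-1}\qquad(2\le i\le n).
\]
This gives $\theta_n\le\beta(\beta/4)^{n-1}<1$, a contradiction.
\end{proof}

\section{Advance Notice}\label{sec:notice}

In the model of Borodin, He and Mottu~\cite{BHM26}, an instance has \emph{$\nu$-advance-notice} if every job $J$ is revealed by time $r_J-\nu p_J$. The job still cannot start before $r_J$. They remove preemption by simulating a preemptive algorithm and skipping the runs that it will interrupt. For proportional weights and $\nu\ge\frac12$, this gives them the ratio $\frac15$. For $\nu<1$, they show that no positive deterministic ratio holds for all C-Benevolent functions without preemption. Applying their simulation to \textsc{Detour} shows that $\nu=1$ is enough for the whole class.

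\medskip
\begin{corollary}\label{cor:notice}
There is a deterministic non-preemptive algorithm that is $\frac14$-competitive on one machine for all instances with C-Benevolent weights and $1$-advance-notice.
\end{corollary}

\begin{proof}
Simulate \textsc{Detour}, giving it each job at its release time. Suppose that it begins a run of a job $X$ at time $s$. Apart from the running and parked jobs, the conditions of (R1), (R2) and (R3) involve only jobs heavier than $X$. Such a job $H$ can affect this run only if $r_H<s+p_X$. Since $p_H>p_X$, it was announced by time $r_H-p_H<s$.

At time $s$ we can therefore determine whether the simulated run will complete, and we execute $X$ exactly when it will. This schedule has no interruptions and completes the same jobs as \textsc{Detour}. The ratio follows from Theorem~\ref{thm:C}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every C-Benevolent weight function, single-machine throughput with restarting has the same optimal deterministic ratio as interval selection, namely $\frac14$. For D-Benevolent weights, the same value is optimal in the worst case over the function.

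Several questions remain. For a fixed D-Benevolent function the optimal ratio is at least $\frac14$, and the values $\frac14$ and $\frac12$ both occur. How does the ratio depend on the function? One random bit gives $\frac12$ for C-Benevolent intervals~\cite{FPZ14}. Can this also be achieved with arbitrary slack? Finally, we have not shown that Corollary~\ref{cor:notice} is optimal. The algorithm there uses announcements only to avoid wasted runs, and a better ratio may be possible by using them to choose jobs.

\end{document}
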